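\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\esp}{\mathop{\mathrm{E}{}}\nolimits}
\newcommand{\prob}{\mathop{\mathrm{P}{}}\nolimits}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inj}[1]{\lVert #1 \rVert_{\mathrm{inj}}}
\newcommand{\hs}[1]{\lVert #1 \rVert_{\mathrm{HS}}}
\newcommand{\sca}[1]{\langle #1 \rangle}
\newcommand{\card}{\mathop{\mathrm{card}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Injective Norms of Gaussian Tensors:\\
a Lower Bound whose Logarithmic Exponent Grows with the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
The estimate behind Lata{\l}a's theorem on Gaussian chaoses bounds the expected injective norm of a Gaussian tensor by a first order parameter $\sigma$ and further partition norms. For $n\times n$ matrices, $\sigma$ is the parameter of the noncommutative Khintchine inequality, and the other terms can be dropped at the price of a factor $\sqrt{\log n}$. We show that no fixed power of $\log n$ does this for all orders. There are Gaussian tensors of order $k$ and dimension $n$ whose expected norm is at least $c_k(\log n/\log\log n)^{\gamma_k}\,\sigma$, with $\gamma_k\geq (k-1)/(2\log_2 k)$. The same construction shows that the constant in a stronger estimate conjectured by Lata{\l}a, if it is finite, is at least $2^{k/2-1}$.
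\end{abstract}

\section{Introduction}

Let $A_1,\dotsc,A_N$ be $k$-linear forms on $\R^n$, let $g_1,\dotsc,g_N$ be independent standard Gaussian variables, and consider the random tensor $G=\sum g_mA_m$ and its injective norm
\[ \inj{G}=\sup\bigl\{ G(x_1,\dotsc,x_k);\ \abs{x_1}\leq1,\dotsc,\abs{x_k}\leq 1\bigr\} . \]
The main step in Lata{\l}a's estimate of the moments of Gaussian chaoses is an upper bound on $\esp\inj{G}$. It is Theorem~2 both in his article~\cite{latala} and in Lehec's account of it~\cite{lehec}. We construct examples that limit how far this bound can be improved.

If we freeze all the vectors $x_j$ but one, $G$ becomes a Gaussian vector. Hence $\esp\inj{G}\geq\sqrt{2/\pi}\,\sigma$, where
\[ \sigma^2=\max_{i\leq k}\ \sup_{\abs{x_j}\leq 1}\ \sum_m \abs{A_m(x_1,\dotsc,x_{i-1},\,\cdot\,,x_{i+1},\dotsc,x_k)}^2 . \]
For $k=1$ this is the right order of magnitude. For $k=2$, the number $\sigma^2$ is the larger of the operator norms of $\sum A_mA_m^T$ and $\sum A_m^TA_m$, and the noncommutative Khintchine inequality~\cite{lpp} gives
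\[ \esp\inj{G}\leq C\sqrt{\log n}\ \sigma . \]
Diagonal matrices show that the logarithm is needed. For tensors with independent entries, a theorem of Boedihardjo~\cite{boedihardjo} implies $\esp\inj{G}\leq C_k(\log n)^2\sigma$, with an exponent that does not depend on the order; see also~\cite{dai-wang}. For a general covariance, the bounds of Lata{\l}a, of Bandeira, Gopi, Jiang, Lucca and Rothvoss~\cite{bgjlr} and of Aden-Ali~\cite{adenali} all involve $\sigma$ together with terms of higher order, which may exceed $\sigma$ by a power of $n$. In view of the two cases above, one could hope to trade these terms for a fixed power of $\log n$.

We prove that this is impossible: the power must be at least $(k-1)/(2\log_2k)$. We know of no earlier example in which the exponent grows with the order. Lata{\l}a also conjectured that all the terms of intermediate order can be removed from his bound. We show that this would cost a constant exponential in $k$, whereas the full bound holds with constant $\sqrt k$.

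The examples are obtained by alternating two operations. The first one projects the square of one factor onto symmetric tensors. It preserves the injective norm and roughly halves the corresponding contribution to $\sigma^2$, but it squares the dimension of that factor. The second one is a random projection, which brings this dimension back to about the largest dimension of the other factors. The gain over matrices comes from spreading the growth over $k-1$ factors, of which only the largest counts.

Both operations have been used for other purposes. Symmetrization reduces errors in quantum states~\cite{barenco}, and is applied recursively in~\cite{childs}. The projection is that of Johnson and Lindenstrauss~\cite{jl}, and alternating it with tensor products is the idea of the recursive sketch of~\cite{ahle}. For matrices, the closest earlier example is that of Bandeira, Boedihardjo and van Handel~\cite[Section~8]{bbvh}, a sum of Gaussian matrices acting on distinct tensor factors.

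Let us also say what is not proved. We do not decide Lata{\l}a's conjecture for any fixed $k\geq3$, and we do not claim that our exponent is optimal. Our lower bound is relative to $\sigma$. It says nothing about inequalities involving larger parameters, such as norms of flattenings or the quantity $(\sum\inj{A_m}^2)^{1/2}$ that defines the type~2 constant.

\section{Notations, statement of the results}
\subsection{Partition norms}
We keep the setting of~\cite{lehec}. Throughout, $k\geq2$ and $[k]=\{1,\dotsc,k\}$. The letters $c_k,C_k$ stand for positive constants depending only on $k$, which may change from line to line. Let $F_1,\dotsc,F_{k+1}$ be Euclidean spaces, with unit balls $B_1,\dotsc,B_{k+1}$. We regard $A\in F_1\otimes\dotsb\otimes F_{k+1}$ as a multilinear form, and for $u\in F_{k+1}$ we write $\sca{A,u}$ for the $k$-linear form $A(\cdot,\dotsc,\cdot,u)$. The vector $X$ is always a standard Gaussian vector of $F_{k+1}$, so that $\sca{A,X}$ is the tensor $G$ of the introduction.

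For a partition $\PP=\{I_1,\dotsc,I_l\}$ of $[k+1]$ let
\[ \norm{A}_\PP=\sup\ \sca{A,w_1\otimes\dotsb\otimes w_l}, \]
where $w_j$ ranges over the unit ball of the Euclidean tensor product of the spaces $F_i$, $i\in I_j$. The coarsest partition gives the Hilbert--Schmidt norm $\hs{A}$. The finest one gives
\[ \inj{A}=\sup_{u\in B_{k+1}}\inj{\sca{A,u}} . \]
For $i\in[k]$ let $\sigma_i(A)$ be the norm attached to the partition made of the pair $\{i,k+1\}$ and of singletons. If $(e_m)$ is an orthonormal basis of $F_{k+1}$, then
\begin{equation}\label{sigma}
\sigma_i(A)^2=\sup_{x_j\in B_j}\ \sum_m\abs{A(x_1,\dotsc,x_{i-1},\,\cdot\,,x_{i+1},\dotsc,x_k,e_m)}^2 .
\end{equation}
We set $\sigma(A)=\max_{i\leq k}\sigma_i(A)$.

Theorem~2 of~\cite{latala,lehec} states that for all $\tau\in(0,1)$
\begin{equation}\label{upper}
\esp\inj{\sca{A,X}}\leq\beta_k\sum_\PP\tau^{k-\card\PP}\norm{A}_\PP .
\end{equation}
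Aden-Ali~\cite[Theorem~1.2 and Proposition~2.2]{adenali} proved it with $\beta_k=\sqrt k$, using only the partitions in which every block not containing $k+1$ is a singleton.\footnote{The entropy estimate \cite[Lemma~9]{lehec} does not hold for every set $S$ as stated there, because the distances involved are not translation invariant. It fails for $k=2$, the tensor $A^{(0)}$ of Section~\ref{construction}, $S=\{1\}\times B_2$, $\tau=N^{-1/4}/4$ and $N$ large. This does not affect \eqref{upper}, which is proved in \cite{latala} and \cite{adenali}, and our proofs use neither statement.} Among these, the terms free of $\tau$ are exactly $\sigma_1(A),\dotsc,\sigma_k(A)$.

\subsection{Lower bounds}
Let $\lambda=\lambda_k$ be the root in $(1,2]$ of the equation $\lambda^{k-1}=\lambda^{k-2}+1$, and let
\[ \gamma_k=\frac{1}{2\log_2\lambda_k} . \]
Then $\gamma_2=1/2$, and $\gamma_5>1$ since $\lambda_5<\sqrt2$. The function $s\mapsto s^{k-2}(s-1)$ is increasing on $[1,\infty)$. It is at least $1$ at $s=k^{1/(k-1)}$, because $(k/(k-1))^{k-1}\leq k$. Hence $\lambda_k\leq k^{1/(k-1)}$ and
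\[ \gamma_k\geq\frac{k-1}{2\log_2k} . \]
Our main result is the following.

\begin{theorem}\label{main}
For every $k\geq2$ and $n\geq3$ there are Euclidean spaces $F_1,\dotsc,F_{k+1}$ of dimension at most $n$ and a non-zero tensor $A\in F_1\otimes\dotsb\otimes F_{k+1}$ such that
\[ \esp\inj{\sca{A,X}}\geq c_k\Bigl(\frac{\log n}{\log\log n}\Bigr)^{\gamma_k}\sigma(A). \]
\end{theorem}

Since $\hs{A}\leq n^{(k-1)/2}\sigma(A)$, the theorem also excludes any dimension-free bound
\[ \esp\inj{\sca{A,X}}\leq C_k\,\sigma(A)\log^\gamma\Bigl(2+\frac{\hs{A}}{\sigma(A)}\Bigr) \]
with $\gamma<\gamma_k$. It remains true for symmetric tensors, which are the setting of~\cite{bgjlr}. To see this, extend $A$ by zero to $k$ copies of $F_1\oplus\dotsb\oplus F_k$ and average over the permutations of the first $k$ arguments. This does not increase $\sigma(A)$, it divides $\inj{\sca{A,u}}$ by at most $k!$, and the new space has dimension at most $kn$.

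In the remark following his Theorem~2, Lata{\l}a conjectures that, besides the $\sigma_i(A)$, only the two extreme terms of \eqref{upper} are needed. In other words, the inequality
\begin{equation}\label{conj}
\esp\inj{\sca{A,X}}\leq K\Bigl(\sum_{i=1}^k\sigma_i(A)+\tau^{-1}\inj{A}+\tau^\theta\hs{A}\Bigr)
\end{equation}
should hold with $\theta=k-1$ and $K$ depending only on $k$. He proves this for $k=2$.

\begin{theorem}\label{constant}
Let $k\geq2$ and $\theta>1$. If \eqref{conj} holds for all spaces $F_1,\dotsc,F_{k+1}$, all $A$ and all $\tau\in(0,1)$, then
\[ K\geq 2^{1-k/2}\,\theta^{\gamma_k}. \]
In Lata{\l}a's case $\theta=k-1$, $k\geq3$, we have moreover $K\geq2^{k/2-1}$.
\end{theorem}

For $k=2$, growth like $\sqrt\theta$ can also be read off the example of~\cite{bbvh}.

Both theorems come from one construction, whose size is governed by the sequence
\[ b_j=0\quad(j\leq0),\qquad b_j=1+b_{j-1}+b_{j-k+1}\quad(j\geq1). \]
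Note that $b_j=j$ for $0\leq j\leq k-1$. The sequences $1+b_j$ and $\lambda^{j+k-2}$ satisfy the same linear recurrence for $j\geq1$, and the second is at least the first for $2-k\leq j\leq0$. Therefore
\begin{equation}\label{growth}
1+b_j\leq\lambda^{j+k-2}\qquad(j\geq0).
\end{equation}

\begin{theorem}\label{example}
Let $N,r\geq1$ be integers and let $\epsilon\in(0,1/2]$. There are Euclidean spaces $F_1,\dotsc,F_k$ and, with $F_{k+1}=\R^N$, a tensor $A\in F_1\otimes\dotsb\otimes F_{k+1}$ such that
\begin{itemize}
\item[(i)] $(1-\epsilon)\abs{u}^2\leq\inj{\sca{A,u}}^2\leq(1+\epsilon)\abs{u}^2$ for all $u\in\R^N$;
\item[(ii)] $\sigma_i(A)^2\leq1+\epsilon N$ for $i<k$, and $\sigma_k(A)^2\leq1+(\epsilon+2^{-r})N$;
\item[(iii)] $\dim F_i\leq(C_kNr^2\epsilon^{-2})^{b_r}$ for all $i\in[k+1]$;
\item[(iv)] $\hs{A}^2\leq C(k,r,\epsilon)\,N^{2+b_{r-1}}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
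Apply Theorem~\ref{example} with $N=2^r$ and $\epsilon=1/N$. By (ii) we have $\sigma(A)\leq\sqrt3$. By (i) and the relation $\lambda^{\gamma_k}=\sqrt2$,
\[ \esp\inj{\sca{A,X}}\geq\frac{\esp\abs{X}}{\sqrt2}\geq\sqrt{\frac N\pi}=\frac{(\lambda^{r})^{\gamma_k}}{\sqrt\pi}. \]
By (iii) and \eqref{growth}, all the dimensions are at most $\exp(C_kr\lambda^r)$. For large $n$, take the largest $r$ such that this number is at most $n$. Then $r\leq C_k\log\log n$, and by maximality $\lambda^r\geq c_k\log n/\log\log n$. The finitely many remaining values of $n$ are covered by one-dimensional spaces, after decreasing $c_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{constant}]
Let $r\geq1$ satisfy $1+b_{r-1}<\theta$, and fix $\epsilon\in(0,1/2]$. We apply \eqref{conj} to the tensor of Theorem~\ref{example} with $\tau=N^{-1/2}\log N$, and let $N$ tend to infinity. By (i) we have $\tau^{-1}\inj{A}=o(\sqrt N)$, and by (iv)
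\[ \tau^\theta\hs{A}=O\bigl((\log N)^\theta N^{(2+b_{r-1}-\theta)/2}\bigr)=o(\sqrt N). \]
Since $\esp\abs{X}\sim\sqrt N$, properties (i) and (ii) give
\[ \sqrt{1-\epsilon}\leq K\bigl((k-1)\sqrt\epsilon+\sqrt{\epsilon+2^{-r}}\bigr). \]
Letting $\epsilon$ tend to $0$, we obtain $K\geq2^{r/2}$.

The value $r=1$ is admissible since $\theta>1$. For the largest admissible $r$ we have $\theta\leq1+b_r\leq\lambda^{r+k-2}$, so that $\theta^{\gamma_k}\leq2^{(r+k-2)/2}$. This is the first claim. If $\theta=k-1$ and $k\geq3$, then $r=k-2$ is admissible because $b_{k-3}=k-3$. This is the second one.
\end{proof}

It remains to prove Theorem~\ref{example}.

\section{Two operations on tensors}
The first operation replaces $\sigma_k^2$ by at most its average with another $\sigma_t^2$.

\begin{lemma}[Symmetrization]\label{sym}
Let $A\in F_1\otimes\dotsb\otimes F_{k+1}$ and $t\in[k-1]$. Set
\[ F_t'=F_t\otimes F_k,\qquad F_k'=F_k\otimes F_k , \]
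with their Euclidean tensor norms, and $F_i'=F_i$ for the other indices. There is a tensor $A'\in F_1'\otimes\dotsb\otimes F_{k+1}'$ such that
\begin{itemize}
\item[(a)] $\inj{\sca{A',u}}=\inj{\sca{A,u}}$ for all $u\in F_{k+1}$;
\item[(b)] $\sigma_i(A')\leq\sigma_i(A)$ for all $i<k$;
\item[(c)] $\sigma_k(A')^2\leq\frac12\bigl(\sigma_k(A)^2+\sigma_t(A)^2\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\dim F_t$ and $q=\dim F_k$. After choosing orthonormal bases, $F_t'$ and $F_k'$ are the spaces of $p\times q$ and $q\times q$ matrices, with the Hilbert--Schmidt inner product. For a square matrix $z$ we write $z^s=(z+z^T)/2$. Let $y$ stand for the family of vectors $x_i$, $i\in[k-1]\setminus\{t\}$, and let $M=M(y,u)$ be the $p\times q$ matrix such that
\[ A(x_1,\dotsc,x_k,u)=x_t^TMx_k . \]
We define $A'$ by declaring that its value, with $w\in F_t'$ in position $t$, $z\in F_k'$ in position $k$ and $y,u$ in the other positions, is
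\begin{equation}\label{defsym}
\sca{M,wz^s}=\sca{Mz^s,w}=\sca{(w^TM)^s,z}.
\end{equation}

Let $\hs{w}\leq1$ and $\hs{z}\leq1$. The trace norm of $wz^s$ is at most $1$, so
\[ wz^s=\sum_l\mu_l\,\xi_l\eta_l^T \]
with unit vectors $\xi_l,\eta_l$ and weights $\mu_l\geq0$ of sum at most $1$. For all $y$ and $u$, the number \eqref{defsym} is then equal to $\sum\mu_l\,\xi_l^TM\eta_l$. By the triangle inequality we get $\inj{\sca{A',u}}\leq\inj{\sca{A,u}}$, as well as (b) for $i\neq t$. Conversely, if $\xi,\eta$ are unit vectors, then $w=\xi\eta^T$ and $z=\eta\eta^T$ have norm $1$ and $wz^s=\xi\eta^T$. This proves (a).

Now fix $y$ in the product of the unit balls, and let $M_m=M(y,e_m)$. By \eqref{sigma}, for all $\xi\in F_t$ and $\eta\in F_k$,
\[ \sum_m\abs{M_m\eta}^2\leq\sigma_t(A)^2\abs{\eta}^2,\qquad\sum_m\abs{M_m^T\xi}^2\leq\sigma_k(A)^2\abs{\xi}^2 . \]
Summing over columns we get, for any matrix $U$ with $q$ rows and any matrix $V$ with $p$ rows,
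\begin{equation}\label{columns}
\sum_m\hs{M_mU}^2\leq\sigma_t(A)^2\hs{U}^2,\qquad\sum_m\hs{M_m^TV}^2\leq\sigma_k(A)^2\hs{V}^2 .
\end{equation}
By \eqref{defsym}, $\sigma_t(A')^2$ is the supremum of $\sum_m\hs{M_mz^s}^2$ over $y$ and $\hs{z}\leq1$. Taking $U=z^s$ gives (b) for $i=t$.

Likewise, $\sigma_k(A')^2$ is the supremum of $\sum_m\hs{(w^TM_m)^s}^2$ over $y$ and $\hs{w}\leq1$. The cyclicity of the trace and the inequality $\tr(R^2)\leq\hs{R}^2$ give
\begin{align*}
2\hs{(w^TM_m)^s}^2&=\hs{w^TM_m}^2+\tr\bigl((w^TM_m)^2\bigr)\\
&=\hs{M_m^Tw}^2+\tr\bigl((M_mw^T)^2\bigr)\\
&\leq\hs{M_m^Tw}^2+\hs{M_mw^T}^2 .
\end{align*}
Summing over $m$ and applying \eqref{columns} with $V=w$ and $U=w^T$ yields (c).
\end{proof}

The second operation controls the dimension of $F_k$. What matters is that the new dimension is proportional to the largest of the other dimensions, rather than to their product.

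\begin{lemma}[Reduction]\label{red}
Let $\delta\in(0,1)$ and $\Lambda=\lceil C_k\delta^{-2}\rceil$, where $C_k$ is large enough. Let $A\in F_1\otimes\dotsb\otimes F_{k+1}$, let $N=\dim F_{k+1}$, and let $n$ be an integer such that $\dim F_i\leq n$ for every $i\neq k$. There is a tensor $A''$ on the same spaces, except that $F_k$ is replaced by $\R^{\Lambda n}$, such that
\begin{itemize}
\item[(a)] $\bigl\lvert\inj{\sca{A'',u}}^2-\inj{\sca{A,u}}^2\bigr\rvert\leq\delta\inj{A}^2\abs{u}^2$ for all $u\in F_{k+1}$;
\item[(b)] $\sigma_i(A'')^2\leq\sigma_i(A)^2+\delta N\inj{A}^2$ for all $i\in[k]$.
\end{itemize}
\end{lemma}

This lemma is proved in Section~\ref{reduction}.

\section{Proof of Theorem~\ref{example}}\label{construction}
We start from $F_1=\dotsb=F_{k-1}=\R$, $F_k=F_{k+1}=\R^N$ and
\[ A^{(0)}(x_1,\dotsc,x_k,u)=x_1\dotsb x_{k-1}\,\sca{x_k,u}. \]
This tensor satisfies $\inj{\sca{A^{(0)},u}}=\abs{u}$, $\sigma_i(A^{(0)})=1$ for $i<k$, and $\sigma_k(A^{(0)})^2=N$.

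Let $\delta=\epsilon/(2r)$, and let $\Lambda$ be the corresponding integer in Lemma~\ref{red}. For $j=1,\dotsc,r$ we obtain $A^{(j)}$ from $A^{(j-1)}$ in two steps. First we apply Lemma~\ref{sym} with the index $t\in[k-1]$ congruent to $j$ modulo $k-1$. Then we apply Lemma~\ref{red}, with $n$ equal to the largest dimension of the spaces other than $F_k$. We shall see that $A=A^{(r)}$ has the required properties.

We claim that for $0\leq j\leq r$
\begin{align}
\bigl\lvert\inj{\sca{A^{(j)},u}}^2-\abs{u}^2\bigr\rvert&\leq2j\delta\abs{u}^2 &&(u\in\R^N),\label{ind1}\\
\sigma_i(A^{(j)})^2&\leq1+2j\delta N &&(i<k),\label{ind2}\\
\sigma_k(A^{(j)})^2&\leq2^{-j}N+1+2j\delta N.\label{ind3}
\end{align}
This holds for $j=0$. Assume that it holds for some $j<r$. Symmetrization preserves \eqref{ind1} and \eqref{ind2}, and produces a tensor $A'$ with
\[ \sigma_k(A')^2\leq\tfrac12\bigl(2^{-j}N+1+2j\delta N\bigr)+\tfrac12\bigl(1+2j\delta N\bigr)=2^{-j-1}N+1+2j\delta N. \]
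By \eqref{ind1} we have $\inj{A'}^2\leq2$. So the reduction adds at most $2\delta\abs{u}^2$ to the error in \eqref{ind1}, and at most $2\delta N$ to each $\sigma_i^2$. This proves the claim. For $j=r$ it gives (i) and (ii).

We turn to the dimensions. Let $n_j$ be the dimension of the space $F_t$ modified in round $j$, at the end of that round, and set $n_j=1$ for $j\leq0$. Let $m_j$ be the dimension of $F_k$ at the end of round $j$, with $m_0=N$. The indices $t$ are used cyclically, so
\[ n_j=n_{j-k+1}\,m_{j-1}\qquad(j\geq1). \]
In particular $n_1=N$. By induction, $n_j$ is the largest dimension of the spaces other than $F_k$ at the end of round $j$, and $m_j=\Lambda n_j$. Indeed, if this holds for $j$, then $n_{j+1}\geq m_j\geq n_j$. Thus $n_j=\Lambda\,n_{j-1}n_{j-k+1}$ for $j\geq2$. Using the recurrence defining $b_j$ at the indices $j$ and $j-1$, we find by induction
\[ n_j=N^{b_j-b_{j-1}}\Lambda^{b_{j-1}} . \]
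All the spaces on which $A^{(r)}$ is defined therefore have dimension at most
\[ m_r=N^{b_r-b_{r-1}}\Lambda^{b_{r-1}+1}\leq(N\Lambda)^{b_r}. \]
Since $\Lambda\leq C_kr^2\epsilon^{-2}$, this is (iii).

Lastly, round $j$ multiplies the product $\prod_{i<k}\dim F_i$ by $m_{j-1}$. Its final value is thus
\[ m_0m_1\dotsb m_{r-1}=C(k,r,\epsilon)\,N^{1+b_{r-1}} . \]
The number $\hs{A}^2$ is the sum of $\abs{A(x_1,\dotsc,x_{k-1},\,\cdot\,,u)}^2$ as $x_1,\dotsc,x_{k-1},u$ run over orthonormal bases. There are $N\prod_{i<k}\dim F_i$ terms, each at most $\inj{A}^2\leq2$. This gives (iv) and concludes the proof.

\section{Proof of the reduction lemma}\label{reduction}
By homogeneity we may assume that $\inj{A}=1$, the case $A=0$ being trivial. For $x=(x_1,\dotsc,x_{k-1})$ and $u\in F_{k+1}$, let $J(x,u)\in F_k$ be the vector representing the linear form $A(x_1,\dotsc,x_{k-1},\,\cdot\,,u)$. Let
\[ T=\bigl\{J(x,u);\ x\in B_1\times\dotsb\times B_{k-1},\ u\in B_{k+1}\bigr\}\subset B_k , \]
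and let $m=\Lambda n$. We first show that there is a linear map $h\colon F_k\to\R^m$ such that
\begin{equation}\label{jl}
\abs{\sca{h\xi,h\xi'}-\sca{\xi,\xi'}}\leq\delta\qquad\text{for all }\xi,\xi'\in T.
\end{equation}
Let $h$ be a random matrix with independent centered Gaussian entries of variance $1/m$. For fixed $\xi,\xi'\in B_k$, the variable $\sca{h\xi,h\xi'}$ is the average of $m$ independent copies of $\sca{g,\xi}\sca{g,\xi'}$, where $g$ is a standard Gaussian vector of $F_k$. This product has mean $\sca{\xi,\xi'}$, and its subexponential norm is bounded by a universal constant. By Bernstein's inequality there is a universal $c>0$ such that
\[ \prob\bigl(\abs{\sca{h\xi,h\xi'}-\sca{\xi,\xi'}}>\delta/2\bigr)\leq2\exp(-cm\delta^2). \]
Consider the $2k$-linear form
\[ Q(x,u,x',u')=\sca{hJ(x,u),hJ(x',u')}-\sca{J(x,u),J(x',u')}. \]
Each of its arguments lies in a space of dimension at most $n$, whose unit ball contains a $1/(4k)$-net with at most $(9k)^n$ points. Let $Q_0$ be the maximum of $\abs{Q}$ on the product of these $2k$ nets. Replacing the arguments by points of the nets one at a time, we get $\inj{Q}\leq Q_0+\frac12\inj{Q}$, so $\inj{Q}\leq2Q_0$. The union bound gives
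\[ \prob\bigl(\inj{Q}>\delta\bigr)\leq2\,(9k)^{2kn}\exp(-c\Lambda n\delta^2). \]
This is less than $1$ if the constant $C_k$ in the definition of $\Lambda$ is large enough. Hence some $h$ satisfies \eqref{jl}.

Fix such an $h$ and set
\[ A''(x_1,\dotsc,x_{k-1},z,u)=\sca{hJ(x,u),z},\qquad z\in\R^m. \]
In what follows, suprema in $x$ are taken over $B_1\times\dotsb\times B_{k-1}$. We have
\[ \inj{\sca{A,u}}=\sup_x\abs{J(x,u)},\qquad\inj{\sca{A'',u}}=\sup_x\abs{hJ(x,u)}, \]
so (a) follows from \eqref{jl} with $\xi=\xi'$. In the same way,
\[ \sigma_k(A'')^2=\sup_x\sum_{l=1}^N\abs{hJ(x,e_l)}^2\leq\sup_x\sum_{l=1}^N\abs{J(x,e_l)}^2+\delta N=\sigma_k(A)^2+\delta N . \]

Now let $i<k$. Contract $A$ with an element $w$ of the unit ball of $F_i\otimes F_{k+1}$ and with vectors $x_j\in B_j$, $j\in[k-1]\setminus\{i\}$, and call $\xi\in F_k$ the result. By the definition of partition norms, $\sigma_i(A)$ is the supremum of $\abs{\xi}$ and $\sigma_i(A'')$ is the supremum of $\abs{h\xi}$ over all such choices. As $w$ has rank at most $N$, its singular values $\mu_l$ satisfy $\sum\mu_l\leq\sqrt N$. The singular value decomposition of $w$ gives $\xi=\sum\mu_l\xi_l$ with $\xi_l\in T$, and \eqref{jl} implies
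\[ \abs{h\xi}^2-\abs{\xi}^2=\sum_{l,l'}\mu_l\mu_{l'}\bigl(\sca{h\xi_l,h\xi_{l'}}-\sca{\xi_l,\xi_{l'}}\bigr)\leq\delta N . \]
This proves (b) for $i<k$, and the lemma follows.

\end{document}
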